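\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Score Norm Bias Turns an Autoencoder into a Vector Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagating a denoising loss into the input of a diffusion model is known to favor a higher score norm. We determine what this bias does to the optimum. Let an unrestricted encoder and score network be trained with any smooth task loss plus any positive multiple of the flow matching loss of the latent. We prove that every locally optimal latent is discrete and has finite Shannon entropy, for every data distribution and in every dimension. At a global optimum, we determine this entropy up to a universal factor. For squared error, the resulting autoencoder is an entropy-coded vector quantizer whose rate-distortion cost is optimal up to a universal factor, although its objective has no codebook and no rate term. Finally, flow matching lies exactly at the threshold for this effect: under any monotone noise weighting that decays faster, the optimal latent of a continuous source under squared error has no atoms.
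\end{abstract}

\section{Introduction}
A diffusion model \cite{sohl,ho,song} learns a distribution from noisy copies of its samples. We write $Z\in\R^d$ for the clean input and $Y_\gamma=Z+\gamma^{-1/2}N$ for its copy at signal-to-noise ratio (SNR) $\gamma$, where $N$ is an independent standard Gaussian. Let $q_\gamma$ be the density of $Y_\gamma$. For a score network $s_\theta$ and a weighting $w\ge0$, the explicit and denoising score matching losses are
\begin{align}
\mathcal L_{ESM}(\theta,Z)&=\int_0^\infty\frac{w(\gamma)}{2\gamma^2}\,\E|s_\theta(Y_\gamma,\gamma)-\nabla\log q_\gamma(Y_\gamma)|^2\,d\gamma,\\
\mathcal L_{DSM}(\theta,Z)&=\int_0^\infty\frac{w(\gamma)}{2\gamma^2}\,\E|s_\theta(Y_\gamma,\gamma)-\gamma(Z-Y_\gamma)|^2\,d\gamma.
\end{align}
We assume $\int_0^\infty w(\gamma)/(1+\gamma)\,d\gamma<\infty$. Flow matching with uniformly sampled time \cite{lipman,rectified} is the case $w(\gamma)=\gamma^{-1/2}$. With the cosine schedule, $v$-prediction has $w\propto\gamma^{-1/2}$ and noise prediction has $w\propto\sqrt\gamma/(1+\gamma)$ \cite{kingma}. All three decay like $\gamma^{-1/2}$.

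The two losses differ by a term that is free of $\theta$ \cite{vincent}. Xu \cite{xu} observed that this term becomes a bias once the input is optimized.

\begin{theorem}[\cite{vincent,xu}]\label{thm:xu}
Let $C_2(\gamma)=\frac12\E|\nabla\log q_\gamma(Y_\gamma)|^2$ and $C_3(\gamma)=d\gamma/2$, where $d$ is the dimension. Then
\begin{equation}
\mathcal L_{DSM}(\theta,Z)=\mathcal L_{ESM}(\theta,Z)+\B_w(Z),\qquad
\B_w(Z)=\int_0^\infty\frac{w(\gamma)}{\gamma^2}\big(C_3(\gamma)-C_2(\gamma)\big)\,d\gamma .
\end{equation}
\end{theorem}

Theorem~\ref{thm:xu} gives the direction of the bias: the score norm $C_2$ is pushed up. It does not say which distribution results. We answer this question for end-to-end training, where $Z$ is the output of an encoder and one minimizes $\T(Z)+\mathcal L_{DSM}(\theta,Z)$ for a task loss $\T$, such as a reconstruction error. An unrestricted network attains $\mathcal L_{ESM}=0$, so the objective of the encoder is
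\begin{equation}
\J(Z)=\T(Z)+\B_w(Z).
\end{equation}
This setting isolates the bias. Training with $\mathcal L_{ESM}$ would simply minimize $\T$.

One might expect a small bias to shrink or deform a continuous latent slightly. We show that an arbitrarily small multiple of the flow matching loss makes it discrete. We then show that the bias acts as a penalty on Shannon entropy, in the sense that it produces a near-optimal vector quantizer. Last, we show that the decay rate $\gamma^{-1/2}$ is critical, and we discuss related work. All proofs are in Appendix~\ref{app}.

\section{Optimizing the Latent with Diffusion Loss Makes It Discrete}
Let $\Omega$ be an atomless probability space. It can be the data space of a continuous source, or the space of pairs of a data point and a random seed. An encoder is any $Z\in L^2=L^2(\Omega;\R^d)$, with norm $\|Z\|=(\E|Z|^2)^{1/2}$. Write
\[
M_\gamma=\E[Z|Y_\gamma],\qquad m_Z(\gamma)=\E|Z-M_\gamma|^2,\qquad I_Z(\gamma)=I(Z;Y_\gamma).
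\]
The mutual information $I_Z(\gamma)$ measures the content of $Z$ at resolution $\gamma^{-1/2}$. We write $H(Z)$ for Shannon entropy in nats, with $H(Z)=\infty$ unless $Z$ is discrete, that is, almost surely in a countable set. Since $\nabla\log q_\gamma(Y_\gamma)=\gamma(M_\gamma-Y_\gamma)$, the bias is
\begin{equation}\label{eq:bias}
\B_w(Z)=\frac12\int_0^\infty w(\gamma)\,m_Z(\gamma)\,d\gamma .
\end{equation}

We say that $\T$ is \emph{$\beta$-smooth at $Z$ with gradient $\xi\in L^2$} if
\begin{equation}\label{eq:smooth}
\T(Z')\le\T(Z)+\E\ip{\xi}{Z'-Z}+\tfrac\beta2\|Z'-Z\|^2\qquad\text{for all }Z'\in L^2.
\end{equation}
It is \emph{locally smooth at $Z$} if this holds for some $\beta,\xi$ and all $Z'$ near $Z$. We put $\bar\xi=\E[\xi|Z]$. For example, let $X$ be the data and let $c(x,z)$ be the distortion of a decoder that reconstructs $x$ from $z$. If $\nabla_zc$ is $\beta$-Lipschitz in $z$ and $\xi=\nabla_zc(X,Z)\in L^2$, then $\T(Z)=\E c(X,Z)$ is $\beta$-smooth. No convexity is required. Adding a smooth penalty on the mean or covariance of $Z$ preserves local smoothness.

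\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\lambda,\beta>0$ and $\beta^2/\lambda^2\le\gamma_0<\Gamma\le\infty$. Suppose that $w(\gamma)\ge\lambda\gamma^{-1/2}$ on $[\gamma_0,\Gamma)$, and that $\T$ is $\beta$-smooth at $Z$ with gradient $\xi$.
\begin{enumerate}
\item[(a)] If $\Gamma=\infty$ and $Z$ minimizes $\J$, then $Z$ is discrete, and
\begin{equation}\label{eq:a}
H(Z)\le I_Z(\gamma_0)+C\Big(\gamma_0m_Z(\gamma_0)+\frac{\|\bar\xi\|^2}{\lambda^2}\Big).
\end{equation}
\item[(b)] If $\Gamma<\infty$ and $\J(Z)\le\inf\J+\varepsilon$, then
\begin{equation}\label{eq:b}
I_Z(\Gamma/C)\le I_Z(\gamma_0)+C\Big(\gamma_0m_Z(\gamma_0)+\frac{\|\bar\xi\|^2}{\lambda^2}+\frac{\varepsilon\sqrt\Gamma}{\lambda}\Big).
\end{equation}
\item[(c)] If $w(\gamma)=\lambda\gamma^{-1/2}$ for all $\gamma$ and $Z$ minimizes $\J$, then
\begin{equation}\label{eq:c}
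\frac13\Big(I_Z(\gamma_0)+\frac{\|\bar\xi\|^2}{\lambda^2}\Big)\le H(Z)\le 3C\Big(I_Z(\gamma_0)+\frac{\|\bar\xi\|^2}{\lambda^2}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

The dimension does not appear in these bounds. For flow matching they give
\[
H(Z)\le 3C\,\frac{\beta^2\|Z-\E Z\|^2+\|\xi\|^2}{\lambda^2}.
\]
Part (b) covers inexact minimization, and training that stops at a smallest noise level $\Gamma^{-1/2}$. For a fixed latent with a density, the left side of \eqref{eq:b} grows like $\frac d2\log\Gamma$. When $\varepsilon=0$, the right side has no explicit dependence on $\Gamma$.

Discreteness does not require a global minimum.

\begin{corollary}\label{cor:local}
Suppose that $\liminf_{\gamma\to\infty}\sqrt\gamma\,w(\gamma)>0$. If $Z$ is a local minimizer of $\J$ in $L^2$ and $\T$ is locally smooth at $Z$, then $Z$ is discrete and $H(Z)<\infty$.
\end{corollary}

Informally, rounding a smooth scalar latent to a grid of spacing $r$ saves order $\lambda r$ in flow matching loss and costs order $\beta r^2$ in task loss. This does not prove the theorem. A minimizer could be singular, with entropy spread thinly over infinitely many scales, and the task loss could then change at first order. The proof uses a random codebook at each scale whose information overhead is only a constant times $\gamma m_Z(\gamma)$, with no additive term (Lemma~\ref{lem:resample}). These overheads can be summed over all scales. The first-order costs can be summed too, by a martingale estimate.

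\section{The Discrete Latent is Also a Near-Optimal Vector Quantizer}
A constant latent is discrete, so Theorem~\ref{thm:main} alone does not say that the code is useful. For squared error, we can compare it with the best possible one. Entropy-constrained vector quantization \cite{chou} seeks a discrete reconstruction $U$ of the data $X$ that minimizes
\[
\mathcal R_\lambda(U)=\tfrac12\|X-U\|^2+\lambda^2H(U).
\]

\begin{theorem}\label{thm:vq}
Let $X\in L^2$ and $w(\gamma)=\lambda\gamma^{-1/2}$. Let $\mathcal G$ be any class of $1$-Lipschitz decoders $\R^d\to\R^d$ that contains the identity. If $(Z,g)$ minimizes $\frac12\|X-g(Z)\|^2+\B_w(Z)$ over $L^2\times\mathcal G$, then
\begin{equation}
\mathcal R_\lambda(g(Z))\le C'\inf_{U\in L^2}\mathcal R_\lambda(U),
\end{equation}
where $C'$ is universal. A minimizer exists if $\Omega$ carries a uniform seed independent of $X$.
\end{theorem}

Thus a flow matching loss with coefficient $\lambda$ does the work of a rate term with coefficient $\lambda^2$. The factor $C'$ is the same for all sources, dimensions and rates, and there is no additive loss.

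\section{Flow Matching is Exactly at the Threshold}
If the weighting decays faster than that of flow matching, the conclusion is reversed.

\begin{theorem}\label{thm:converse}
Let $w$ be nonincreasing, with $\sqrt\gamma\,w(\gamma)\to0$ as $\gamma\to\infty$. Let $Z$ be a local minimizer of $\J$ at which $\T$ is locally smooth with gradient $\xi$. Then $\xi$ is almost surely constant on each event $\{Z=z\}$ of positive probability. In particular, if $\T(Z)=\frac12\|X-Z\|^2$ and the law of $X$ has no atoms, then the law of $Z$ has no atoms.
\end{theorem}

Consider squared error, a continuous source and a nonincreasing weighting that decays like $\gamma^{-\alpha}$. For $0<\alpha\le1/2$, every locally optimal latent is purely atomic. For $\alpha>1/2$, none has a single atom. The sigmoid weighting of \cite{kingma} has $\alpha=1$. Flow matching truncated at a finite $\Gamma$ also falls under Theorem~\ref{thm:converse}, which is why Theorem~\ref{thm:main}(b) has to be stated at finite resolution.

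\section{Discussion: Works That are Related to This Effect}
We describe the closest work in four areas, and then the limits of the results.

\textbf{End-to-end Latent Diffusion}: REPA-E \cite{repae} reports that backpropagating the diffusion loss into the tokenizer simplifies the latent space and harms generation. Corollary~\ref{cor:local} shows a degeneracy of this objective that no smooth reconstruction loss or moment penalty removes. LSGM \cite{lsgm} includes the differential entropy of the encoder, which is not a smooth task loss, and is not covered.

\textbf{Decentralized Control}: With squared error and a single noise level, minimizing $\J$ is Witsenhausen's problem \cite{wits}. Wu and Verd\'u \cite{wu} showed that its scalar Gaussian version is solved by a strictly increasing map, so a quantizer is never optimal there. Theorem~\ref{thm:converse} is of the same kind. Quantizers are known to help achieve Witsenhausen's cost within a constant factor \cite{grover}. Theorems~\ref{thm:main} and~\ref{thm:vq} go in the other direction: after integrating over noise levels, the exact optimum is a quantizer, and it is near-optimal for compression.

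\textbf{Integrated MMSE and Discrete Optimizers}: The term $\B_w$ has been studied as the floor of the training loss \cite{raju}. For the flow matching weighting, its value has been related to Gaussian width \cite{zadik} and to entropic optimal transport \cite{eot}. To our knowledge, the discreteness of its regularized minimizers is new. Discrete optimizers are classical in scalar channel and source coding, where they follow from analyticity \cite{smith,rose}. They also occur for mildly repulsive interaction energies \cite{carrillo}.

\textbf{Channel Simulation}: Our random codebook is the Poisson private representation of Liu, Chen, \"Ozg\"ur and Li \cite{ppr} with exponent $2$, except that we also reveal its arrival times. It is a softened form of the Poisson functional representation \cite{sfrl}. The bounds in those works have an additive overhead of order $\log(1+I)+1$, whose sum over scales diverges. Our addition is the analysis in Lemma~\ref{lem:resample}, where the softening permits a logarithmic Sobolev inequality.

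\textbf{Limitations}: The results concern minimizers over unrestricted encoders, with the score network re-optimized. They do not show that gradient descent on finite networks finds these minimizers. They do not apply to a frozen network, as in DreamFusion \cite{dreamfusion}, or to frozen tokens, as in MAR \cite{mar}. We have not optimized the constants, and the proof gives the very large value $C=e^{80}$. The bounds therefore describe scaling and are not numerical predictions. Corollary~\ref{cor:local} and Theorem~\ref{thm:converse} involve no constants.

\appendix
\section{Proof of Main Results}\label{app}

\subsection{Preliminaries}
We abbreviate $m=m_Z$ and $I=I_Z$, and write $\varphi_\gamma$ for the density of $\mathcal N(0,\gamma^{-1}\mathrm{Id})$. All Gaussian noises are independent of $\Omega$. The function $m$ is nonincreasing and at most $\min(\|Z-\E Z\|^2,d/\gamma)$, so $\B_w$ is finite on $L^2$. Two independent observations of $Z$ at SNRs $\gamma$ and $\eta$ are equivalent to one at SNR $\gamma+\eta$. We use three published results.

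\begin{itemize}
\item The I-MMSE formula \cite{gsv} states that $I(\gamma)=\frac12\int_0^\gamma m$. Hence
\begin{equation}\label{eq:concave}
\gamma m(\gamma)\le2I(\gamma),\qquad I(\eta)-I(\gamma)\le\tfrac12(\eta-\gamma)m(\gamma)\quad(\eta\ge\gamma).
\end{equation}
\item The Gaussian logarithmic Sobolev inequality \cite{gross} states that if $\mu$ has density proportional to $f(y)\varphi_\gamma(y-z)$, with $f$ positive and smooth, then
\begin{equation}\label{eq:lsi}
\mathrm{KL}\big(\mu\,\|\,\mathcal N(z,\gamma^{-1}\mathrm{Id})\big)\le\frac1{2\gamma}\int|\nabla\log f|^2\,d\mu .
\end{equation}
\item The entropic Kneser--Poulsen theorem \cite[Theorem 1.7]{kp} states that $I_{g(Z)}(\gamma)\le I_Z(\gamma)$ for every $1$-Lipschitz $g:\R^d\to\R^d$. We need it only for the decoder in Theorem~\ref{thm:vq}.
\end{itemize}

We also use the standard fact
\begin{equation}\label{eq:limit}
I(\gamma)\uparrow H(Z)\qquad(\gamma\to\infty).
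\end{equation}
Indeed, $I(\gamma)\le H(Z)$. Mutual information is weakly lower semicontinuous, so the limit is at least $I(Z;Z)$. This is the supremum of the entropies of finite-valued functions of $Z$, which equals $H(Z)$.

Let $\F$ denote $\B_w$ for $w(\gamma)=\gamma^{-1/2}$. As $I(s^2)=\int_0^su\,m(u^2)\,du$, Tonelli's theorem gives
\begin{equation}\label{eq:F}
\F(Z)=\int_0^\infty m(s^2)\,ds=\int_0^\infty I(s^2)\,\frac{ds}{s^2}.
\end{equation}

\begin{lemma}\label{lem:mart}
For $\delta\in L^2$ and $0\le s_0<s_1<\infty$,
\[
\Big|\int_{s_0}^{s_1}\E\ip{\delta}{Z-M_{s^2}}\,ds\Big|\le\|\delta\|\sqrt{2\big(I(s_1^2)-I(s_0^2)\big)} .
\]
\end{lemma}
\begin{proof}
Couple the observations as $Y_\gamma=Z+V_\gamma/\gamma$, where $V$ is a standard Brownian motion independent of $\Omega$. Then $Y_\gamma$ is sufficient for $Z$ given $(Y_\eta)_{\eta\le\gamma}$. Hence $\E\ip{Z-M_\eta}{Z-M_\gamma}=m(\gamma)$ for $\eta\le\gamma$, and
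\[
\E\Big|\int_{s_0}^{s_1}(Z-M_{s^2})\,ds\Big|^2=2\int_{s_0}^{s_1}(s-s_0)\,m(s^2)\,ds\le2\big(I(s_1^2)-I(s_0^2)\big).
\]
Apply the Cauchy--Schwarz inequality.
\end{proof}

The first bound below is a Wasserstein continuity estimate in the spirit of \cite{pw}.

\begin{lemma}\label{lem:upper}
Let $Z,Z'\in L^2$ and $\delta=Z'-Z$. For all $\gamma,R>0$,
\begin{align}
I_{Z'}(\gamma)-I(\gamma)&\le\gamma\,\E\ip{\delta}{Z-M_\gamma}+\tfrac\gamma2\|\delta\|^2,\label{eq:semi}\\
\F(Z')-\F(Z)&\le\sqrt{2I(R^2)}\,\|\delta\|+\frac R2\|\delta\|^2+\frac{H(Z')-I(R^2)}{R}.\label{eq:Fupper}
\end{align}
\end{lemma}
\begin{proof}
The left side of \eqref{eq:semi} is the difference of differential entropies $h(Y_\gamma+\delta)-h(Y_\gamma)$. Entropy is at most cross entropy, so this is at most $\E[\log q_\gamma(Y_\gamma)-\log q_\gamma(Y_\gamma+\delta)]$. The function $-\log q_\gamma$ has gradient $\gamma(y-\E[Z|Y_\gamma=y])$ and Hessian
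\[
\gamma\,\mathrm{Id}-\gamma^2\mathrm{Cov}(Z|Y_\gamma=y)\preceq\gamma\,\mathrm{Id}.
\]
Taylor's formula and $\E\ip\delta N=0$ give \eqref{eq:semi}.

For \eqref{eq:Fupper}, split the last integral in \eqref{eq:F} at $R$. For $s\le R$, use \eqref{eq:semi} and Lemma~\ref{lem:mart}. For $s>R$, use $I_{Z'}(s^2)-I(s^2)\le H(Z')-I(R^2)$.
\end{proof}

\subsection{A Random Codebook without Additive Overhead}
The next lemma replaces $Z$ by a nearby word $Z'$ of a random codebook $\omega$. On average over $\omega$, the law of the latent is unchanged. A denoiser that knows $\omega$ does better, and $G$ measures by how much.

\begin{lemma}\label{lem:resample}
Fix $\gamma>0$. On an extension of $\Omega$ there are a random element $\omega$, independent of $\Omega$, and a random vector $Z'$ with the law of $Z$, with the following properties. For every $\xi\in L^2$,
\begin{equation}\label{eq:cost}
\E\ip{\xi}{Z'-Z}=-\E\ip{\bar\xi}{Z-M_\gamma},\qquad\E|Z'-Z|^2=2m(\gamma).
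\end{equation}
If $N'$ is a fresh standard Gaussian, then $G(\eta)=I(\omega;Z'+\eta^{-1/2}N')$ satisfies
\begin{equation}\label{eq:gain}
G(\eta)-G(\gamma)\ge\tfrac18\big(I(\eta)-I(\gamma)\big)-\tfrac32\gamma m(\gamma)\qquad(\eta\ge\gamma).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Let $p$ be the law of $Z$, and put $Y=Y_\gamma$. The posterior $p_y$ of $Z$ given $Y=y$ has density $r_y(z)=\varphi_\gamma(y-z)/q_\gamma(y)$ with respect to $p$. Let $t_1<t_2<\cdots$ be a unit-rate Poisson process, and let $z_1,z_2,\dots$ be i.i.d.\ with law $p$, independent of it. Take $\omega=(t_i,z_i)_{i\ge1}$ independent of $\Omega$ and $Y$. Define
\[
\tau_i=\frac{t_i}{r_y(z_i)},\qquad
W_i(y,\omega)=\frac{\tau_i^{-2}}{\sum_j\tau_j^{-2}}
=\frac{t_i^{-2}e^{-\gamma|y-z_i|^2}}{\sum_jt_j^{-2}e^{-\gamma|y-z_j|^2}}.
\]
Almost surely $\sum_jt_j^{-2}<\infty$, so each $W_i$ is positive and smooth in $y$. Using fresh randomness, draw an index $\iota$ with probabilities $W_i(Y,\omega)$, and set $Z'=z_\iota$.

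For fixed $y$, the map $(t,z)\mapsto(t/r_y(z),z)$ sends the intensity $dt\otimes p$ to $d\tau\otimes p_y$. By the mapping theorem for Poisson processes, the sorted times $\tau_{(1)}<\tau_{(2)}<\cdots$ form a unit-rate Poisson process. Their marks $z_{(i)}$ are i.i.d.\ with law $p_y$ and are independent of the times. The sorted weights $W_{(i)}$ depend only on the times.

It follows that, given the point of $\Omega$ and $Y=y$, the vector $Z'$ has law $p_y$. So $Z$ and $Z'$ are conditionally independent posterior samples, and $(Z',Y)$ has the law of $(Z,Y)$. This gives the second identity in \eqref{eq:cost}, and also $\E\ip{\xi}{Z'}=\E\ip{\xi}{M_\gamma}$. Since $N$ is independent of $\Omega$, we may replace $\xi$ by $\bar\xi$, which gives the first identity.

\emph{Step 2: the overhead.} We claim that
\begin{equation}\label{eq:overhead}
I(\omega;Y|Z')\le\tfrac12\gamma m(\gamma).
\end{equation}
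Given $Z'$, the law of $Y$ is $\mathcal N(Z',\gamma^{-1}\mathrm{Id})$. Given $(\omega,\iota)$, its density is proportional to
\[
q_\gamma(y)W_\iota(y,\omega)=f(y)\,\varphi_\gamma(y-Z'),\qquad f(y)=W_\iota(y,\omega)/r_y(Z').
\]
Put $\widetilde M=\sum_jW_j(Y,\omega)z_j=\E[Z'|Y,\omega]$, and note that $M_\gamma=\E[Z'|Y]$. At $y=Y$,
\[
\nabla_y\log W_\iota=2\gamma(Z'-\widetilde M),\qquad\nabla_y\log r_y(Z')=\gamma(Z'-M_\gamma).
\]
Therefore
\[
\nabla\log f(Y)=\gamma\big[(Z'-\widetilde M)-(\widetilde M-M_\gamma)\big].
\]
The two terms in the bracket are orthogonal in mean square, and their sum is $Z'-M_\gamma$. Thus $\E|\nabla\log f(Y)|^2=\gamma^2m(\gamma)$. By \eqref{eq:lsi},
\[
I(\omega;Y|Z')\le I(\omega,\iota;Y|Z')=\E\,\mathrm{KL}\big(P_{Y|\omega,\iota}\,\|\,\mathcal N(Z',\gamma^{-1}\mathrm{Id})\big)\le\tfrac12\gamma m(\gamma).
\]

\emph{Step 3: the codebook holds a fixed fraction of the remaining information.} Let $Y'=Z'+\eta^{-1/2}N'$. We claim that
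\begin{equation}\label{eq:fraction}
I(\omega;Y'|Y)\ge\tfrac18I(Z';Y'|Y)=\tfrac18\big(I(\gamma+\eta)-I(\gamma)\big).
\end{equation}
The equality holds because $Y$ and $Y'$ are independent observations of $Z'$.

For the inequality, fix $y$. Let $k(y')=\int\varphi_\eta(y'-z)\,p_y(dz)$ and $u_i=\varphi_\eta(y'-z_{(i)})/k(y')$. For fixed $y'$, the $u_i$ are i.i.d.\ with mean $1$. With $\psi(x)=x\log x-x+1$,
\begin{align*}
I(\omega;Y'|Y=y)&=\int k(y')\,\E\psi\Big(\sum_iW_{(i)}u_i\Big)\,dy',\\
I(Z';Y'|Y=y)&=\int k(y')\,\E\psi(u_1)\,dy'.
\end{align*}
We have $\psi(1+v)=v^2\int_0^1\frac{1-t}{1+tv}\,dt$. This integral decreases in $v$, and equals $1$ at $v=-1$ and $1/2$ at $v=0$. Treating $v\ge0$ and $v<0$ separately, we get
\[
\psi(1+av)\ge\tfrac12a^2\psi(1+v)\qquad(0\le a\le1,\ v\ge-1).
\]
Jensen's inequality, conditional on $u_1$ and on all the sorted times, now gives
\[
\E\psi\Big(\sum_iW_{(i)}u_i\Big)\ge\E\psi\big(1+W_{(1)}(u_1-1)\big)\ge\tfrac12\,\E W_{(1)}^2\cdot\E\psi(u_1).
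\]
Given $\tau_{(1)}$, the later times form a unit-rate Poisson process on $(\tau_{(1)},\infty)$. Hence
\[
\E\frac1{W_{(1)}}=1+\E\Big[\tau_{(1)}^2\int_{\tau_{(1)}}^\infty\frac{d\tau}{\tau^2}\Big]=1+\E\tau_{(1)}=2 .
\]
By Jensen's inequality $\E W_{(1)}^2\ge1/4$, which proves \eqref{eq:fraction}.

\emph{Step 4: removing $Y$.} As $\omega$ and $Y$ are independent,
\begin{equation}\label{eq:chain}
I(\omega;Y'|Y)=I(\omega;Y,Y')=G(\eta)+I(\omega;Y|Y').
\end{equation}
All these terms are finite, since the left side is at most $I(Z';Y'|Y)$. For $\eta\ge\gamma$, the independence of $N'$, together with \eqref{eq:concave} and \eqref{eq:overhead}, gives
\begin{align*}
I(\omega;Y|Y')&\le I(Z';Y|Y')+I(\omega;Y|Z',Y')\\
&=I(\gamma+\eta)-I(\eta)+I(\omega;Y|Z')\le\gamma m(\gamma).
\end{align*}
With \eqref{eq:fraction}, this yields $G(\eta)\ge\frac18(I(\eta)-I(\gamma))-\gamma m(\gamma)$. Taking $\eta=\gamma$ in \eqref{eq:chain} also yields $G(\gamma)\le I(2\gamma)-I(\gamma)\le\frac12\gamma m(\gamma)$. Subtracting proves \eqref{eq:gain}.
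\end{proof}

\subsection{Discreteness}
\textbf{Theorem \ref{thm:main}.} \textit{Under the stated assumptions on $w$ and $\T$, minimizers satisfy \eqref{eq:a}, $\varepsilon$-minimizers satisfy \eqref{eq:b}, and minimizers for flow matching satisfy \eqref{eq:c}.}

\begin{proof}
By \eqref{eq:smooth}, an $\varepsilon$-minimizer satisfies
\begin{equation}\label{eq:star}
\B_w(Z)-\B_w(Z')\le\E\ip{\xi}{Z'-Z}+\tfrac\beta2\,\E|Z'-Z|^2+\varepsilon\qquad(Z'\in L^2).
\end{equation}
This is the only property of $\T$ and $Z$ that we use. Set $K=e^{40}$ and $C=K^2$. We first prove (b).

\emph{Step 1: randomized competitors.} Inequality \eqref{eq:star} also holds for square-integrable $Z'$ defined on an extension of $\Omega$. To see this, partition $\Omega$ into countably many sets on which $(Z,\xi)$ varies by at most $\kappa$. Each set of positive probability is atomless. On it we can define $Z''$ with the same conditional law as $Z'$. Then $Z''\in L^2$ has the law of $Z'$, and
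\[
|\E\ip{\xi}{Z''-Z'}|\le2\kappa\E|Z'|,\qquad|\E\ip{Z}{Z''-Z'}|\le2\kappa\E|Z'|.
\]
Since $\B_w$ depends only on the law, we may apply \eqref{eq:star} to $Z''$ and let $\kappa\to0$.

\emph{Step 2: one scale.} Let $\gamma_0\le\gamma\le\Gamma/K$, and take $\omega,Z',G$ from Lemma~\ref{lem:resample}. Let $\bar m(\eta)$ be the minimum mean square error for $Z'$ given both $\omega$ and $Y'=Z'+\eta^{-1/2}N'$. Then $\bar m\le m$. The I-MMSE formula, applied with and without conditioning on $\omega$, gives
\[
G(\eta)=I(Z';Y')-I(Z';Y'|\omega)=\frac12\int_0^\eta(m-\bar m).
\]
As $\omega$ is independent of $\Omega$, Step 1 lets us apply \eqref{eq:star} conditionally on almost every value of $\omega$. By \eqref{eq:bias}, the average of the left side is
\[
\frac12\int_0^\infty w\,(m-\bar m)\ge\frac12\int_\gamma^{K\gamma}w\,(m-\bar m)\ge\frac{\lambda}{\sqrt{K\gamma}}\big(G(K\gamma)-G(\gamma)\big).
\]
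Using \eqref{eq:cost} and \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:onescale}
\frac{\lambda}{\sqrt{K\gamma}}\Big[\frac{I(K\gamma)-I(\gamma)}8-\frac32\gamma m(\gamma)\Big]
\le-\E\ip{\bar\xi}{Z-M_\gamma}+\beta m(\gamma)+\varepsilon .
\end{equation}

\emph{Step 3: all scales.} Put $a=4K\gamma_0$ and $b=\Gamma/K$. By \eqref{eq:concave} and the monotonicity of $m$,
\begin{equation}\label{eq:start}
I(a)\le I(\gamma_0)+2K\gamma_0m(\gamma_0),\qquad a\,m(a)\le4K\gamma_0m(\gamma_0).
\end{equation}
If $b\le a$, this already proves (b). Otherwise let $\Delta=I(b)-I(a)$, which is finite. We multiply \eqref{eq:onescale} by $\gamma^{-1/2}$ and integrate over $[a,b]$.

For the left side, $\int_a^bm=2\Delta$, and \eqref{eq:concave} gives
\[
\int_a^b\big(I(K\gamma)-I(\gamma)\big)\frac{d\gamma}\gamma=\int_1^K\big(I(bu)-I(au)\big)\frac{du}u\ge\Delta\log K-\tfrac12Ka\,m(a).
\]
Since $\frac18\log K-3=2$, the integrated left side is at least
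\[
\frac\lambda{\sqrt K}\Big(2\Delta-\frac{Ka\,m(a)}{16}\Big).
\]
For the right side, substitute $\gamma=s^2$ in the first term and apply Lemma~\ref{lem:mart}. The integrated right side is at most
\[
2\|\bar\xi\|\sqrt{2\Delta}+\frac{2\beta\Delta}{\sqrt a}+2\varepsilon\sqrt b .
\]
The assumption $\gamma_0\ge\beta^2/\lambda^2$ gives $2\beta/\sqrt a\le\lambda/\sqrt K$. Therefore
\[
\Delta\le\frac{Ka\,m(a)}{16}+2\sqrt{2K\Delta}\,\frac{\|\bar\xi\|}\lambda+\frac{2\varepsilon\sqrt\Gamma}\lambda .
\]
The middle term is at most $\Delta/2+4K\|\bar\xi\|^2/\lambda^2$, so
\[
\Delta\le\frac{Ka\,m(a)}8+\frac{8K\|\bar\xi\|^2}{\lambda^2}+\frac{4\varepsilon\sqrt\Gamma}\lambda .
\]
Together with \eqref{eq:start} and $I(\Gamma/C)\le I(b)=I(a)+\Delta$, this proves (b).

\emph{Part (a).} Apply (b) with $\varepsilon=0$ for every finite $\Gamma$, and use \eqref{eq:limit}.

\emph{Part (c).} The upper bound follows from (a) and \eqref{eq:concave}. In particular $H=H(Z)$ is finite. For the lower bound, let $Z'=Z-t\bar\xi$ with $t>0$. This is a function of $Z$, so $H(Z')\le H$. Combine \eqref{eq:star}, with $\varepsilon=0$, and \eqref{eq:Fupper}, with $R=\kappa/t$ for a fixed $\kappa>0$. After dividing by $t$,
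\[
\Big(1-\frac{\beta t}2\Big)\|\bar\xi\|^2\le\lambda\Big(\sqrt{2H}\,\|\bar\xi\|+\frac\kappa2\|\bar\xi\|^2+\frac{H-I(\kappa^2/t^2)}\kappa\Big).
\]
Let $t\to0$, using \eqref{eq:limit}, and then let $\kappa\to0$. We get $\|\bar\xi\|^2/\lambda^2\le2H$. Adding $I(\gamma_0)\le H$ completes the proof.
\end{proof}

\noindent\textbf{Corollary \ref{cor:local}.} \textit{If $\liminf\sqrt\gamma\,w(\gamma)>0$, every local minimizer at which $\T$ is locally smooth has finite entropy.}

\begin{proof}
For some $\rho>0$, inequality \eqref{eq:star} holds with $\varepsilon=0$ whenever $\|Z'-Z\|\le\rho$. Increase $\beta$ until $\frac\beta2r^2-\|\xi\|r\ge\B_w(Z)$ for all $r\ge\rho$. Since $\B_w(Z')\ge0$, inequality \eqref{eq:star} now holds for every $Z'$. Choose $\lambda>0$ and $\gamma_0\ge\beta^2/\lambda^2$ such that $w(\gamma)\ge\lambda\gamma^{-1/2}$ on $[\gamma_0,\infty)$. The proof of Theorem~\ref{thm:main}(a) applies.
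\end{proof}

\subsection{Rate-Distortion Optimality}
\textbf{Theorem \ref{thm:vq}.} \textit{For $w(\gamma)=\lambda\gamma^{-1/2}$, every optimal pair $(Z,g)$ satisfies $\mathcal R_\lambda(g(Z))\le C'\inf\mathcal R_\lambda$. An optimal pair exists when a seed is available.}

\begin{proof}
By \eqref{eq:F} and the entropic Kneser--Poulsen theorem, $\F(g(Z))\le\F(Z)$. So the pair $(g(Z),\mathrm{id})$ is at least as good as $(Z,g)$, and it has the same reconstruction. It suffices to treat a minimizer $Z$ of $\frac12\|X-Z\|^2+\lambda\F(Z)$.

Fix $U\in L^2$ with $H(U)<\infty$. Put $D=\|X-Z\|^2$, $D_U=\|X-U\|^2$ and $r=\|Z-U\|$, so that $r^2\le2D+2D_U$. For every $\gamma$,
\begin{equation}\label{eq:code}
I(\gamma)\le H(U)+I(Z;Y_\gamma|U)\le H(U)+\tfrac12\gamma r^2,
\end{equation}
where the last step is the conditional I-MMSE formula. Insert this into \eqref{eq:Fupper} with $Z'=U$:
\[
\F(U)-\F(Z)\le r\sqrt{2H(U)}+\frac32Rr^2+\frac{H(U)}R\le2Rr^2+\frac{2H(U)}R .
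\]
Take $R=1/(16\lambda)$. The optimality of $Z$ gives
\[
\tfrac12D\le\tfrac12D_U+\tfrac14(D+D_U)+32\lambda^2H(U).
\]
Hence
\[
D\le3D_U+128\lambda^2H(U)\le128\,\mathcal R_\lambda(U),\qquad r^2\le256\,\mathcal R_\lambda(U).
\]
The task loss is $1$-smooth with $\xi=Z-X$, so $\|\bar\xi\|^2\le D$. Theorem~\ref{thm:main}(c) with $\gamma_0=\lambda^{-2}$, and \eqref{eq:code}, give
\[
\lambda^2H(Z)\le3C\big(\lambda^2H(U)+\tfrac12r^2+D\big)\le771\,C\,\mathcal R_\lambda(U).
\]
Thus $C'=771C+64$ works.

For existence, take a minimizing sequence $Z_n$ for the identity decoder. It is bounded in $L^2$, so the laws of $(X,Z_n)$ converge weakly along a subsequence. The squared error and each $I_Z(\gamma)$ are weakly lower semicontinuous. By \eqref{eq:F} and Fatou's lemma, so is $\F$. The limit law can be realized as the law of $(X,Z)$ using the seed, and this $Z$ is a minimizer.
\end{proof}

\subsection{The Threshold}
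\textbf{Theorem \ref{thm:converse}.} \textit{If $w$ is nonincreasing and $\sqrt\gamma\,w(\gamma)\to0$, the task gradient is almost surely constant on each atom of a local minimizer.}

\begin{proof}
Suppose that $A=\{Z=z\}$ has positive probability and that $\xi$ is not almost surely constant on it. Choose a unit vector $e$ such that $\ip\xi e$ is not almost surely constant on $A$. As $\Omega$ is atomless, we can split $A$ at a median of $\ip\xi e$ into two sets of equal probability. Let $S=1$ on the lower set, $S=-1$ on the upper set, and $S=0$ outside $A$. Then $\E[S|Z]=0$ and $\kappa=-\E[S\ip\xi e]>0$.

Put $Z_r=Z+rSe$. For small $r>0$, local minimality and \eqref{eq:smooth} give
\begin{equation}\label{eq:split}
\B_w(Z_r)-\B_w(Z)\ge\kappa r-\tfrac12\beta r^2 .
\end{equation}

We show that the left side is at most $o(r)$. The linear term in \eqref{eq:semi} vanishes because $\E[S|Z]=0$. Hence $I_{Z_r}(\gamma)-I(\gamma)\le\gamma r^2/2$. Also, given $S$, the vector $Z_r$ is a translate of $Z$. Since $S$--$Z$--$Y_\gamma$ is a Markov chain,
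\[
I_{Z_r}(\gamma)\le H(S)+I(Z;Y_\gamma|S)\le\log3+I(\gamma).
\]
Let $\nu$ be the positive measure with $w(\gamma)=\nu((\gamma,\infty))$ almost everywhere. By \eqref{eq:bias} and Tonelli's theorem, $\B_w(Z)=\int I_Z\,d\nu$. Therefore
\[
\B_w(Z_r)-\B_w(Z)\le\int\min\Big(\frac{\gamma r^2}2,\log3\Big)\nu(d\gamma)=\frac{r^2}2\int_0^{(2\log3)/r^2}w(\gamma)\,d\gamma=o(r).
\]
The last step uses $\int_0^\Gamma w=o(\sqrt\Gamma)$. This contradicts \eqref{eq:split}.

For squared error, $\xi=Z-X$. An atom of $Z$ would then make $X$ constant on an event of positive probability, which is impossible if the law of $X$ has no atoms.
\end{proof}

\end{document}
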